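# On the Memory of the Optimal Nonanticipative Reproduction of Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonanticipative rate distortion function (RDF) of a stationary Markov source on a Polish space is studied under a single-letter distortion. Suppose one step of the source contracts relative entropy by a factor $\kappa<1$. Then a convex program in $m+1$ reproduction letters determines the nonanticipative RDF to within the factor $1-\kappa^{m+1}$, and time-invariant kernels with memory at most $m$ approach it to within the same factor. The filter of every optimal reproduction forgets its past geometrically, up to a boundary term at finite horizon. If, in addition, the reproduction alphabet is compact and the distortion is bounded and continuous in the reproduction letter, a nearly optimal finite-memory kernel is obtained in closed form. Without contraction, the error of the convex program is at most $I(X_0;X_1)/(m+1)$. Examples show that the factor is sharp for this program, that neither order of decay can be improved in general, and that finite memory need not be exactly optimal.

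## I. Introduction

The subject of this paper is the dependence of optimal nonanticipative reproductions on their own past. The nonanticipative RDF goes back to Gorbunov and Pinsker [2]. It is the least directed information needed to reproduce a source within a given distortion when future source letters may not be used. Charalambous and Stavrou [1] related it to filtering. Their main result [1, Theorem 4] assumes that the optimal kernels are the same at all times. For a single-letter distortion $\rho$ it states that, for some $s\le0$,

$$P^*(dy_t|y^{t-1},x^t)\ \propto\ e^{s\rho(x_t,y_t)}P^*(dy_t|y^{t-1}). \tag{1}$$

This formula is implicit, and its unknown depends on the whole past $y^{t-1}$.

Later work showed that the exponent in (1) needs, in general, a further term defined by a backward recursion [3]; see also [4], [5]. The dependence on $y^{t-1}$ is left undetermined in [3]. Tanaka, Sandberg and Skoglund [6] truncate this past to obtain upper bounds. Their truncated problem is nonconvex, and their algorithm finds stationary points. Lemma 1 of [7] states, with an outlined proof, that one past letter suffices for Markov sources.

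Finite-dimensional formulas are known for special models, including Gauss–Markov sources [8], the binary symmetric Markov source [9], and controlled systems whose next state depends only on the last action [10]. For the different problem of fixed-rate zero-delay coding, sliding window codes are nearly optimal under predictor stability conditions [11].

The aim here is to replace the unbounded past in (1) by a finite window, with a sharp error bound. For a stationary Markov source with contraction coefficient $\kappa$, the results are as follows.

**(1)** A convex program $\underline R_m(D)$ and a rate $\overline R_m(D)$, approached by time-invariant kernels with memory at most $m$, satisfy

$$\underline R_m(D)\le R^{na}(D)\le\overline R_m(D)\le\frac{\underline R_m(D)}{1-\kappa^{m+1}}\qquad(\kappa<1).$$

For every $\kappa\le1$, the difference $\overline R_m-\underline R_m$ is at most $I(X_0;X_1)/(m+1)$. No compactness or continuity is needed (Theorem 1).

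**(2)** An additive version holds when the reproduction feeds back into the source, for finite alphabets, finite distortion and a free initial law (Theorem 2).

**(3)** A nearly optimal finite-memory kernel has a closed form when $\kappa<1$, the reproduction alphabet is compact, and $\rho$ is bounded and continuous in $y$ (Theorem 3).

**(4)** When $\kappa<1$, the filter of every optimal reproduction forgets at rate $\kappa^m$, up to an $O(1/n)$ term at horizon $n$ (Theorem 4).

**(5)** The factor in result (1) is sharp for $\underline R_m$ and $\overline R_m$. Six-state sources, with a distortion that takes the value $+\infty$, show that even time-varying kernels with memory $m$ cannot improve the base $\kappa$ or the worst-case order $1/m$ (Theorems 5 and 6).

*Motivation.* A real-time filter can be built from (1) only if its kernel can be computed and stored. For finite alphabets, with the reproduction alphabet and $\kappa<1$ fixed, Theorem 1 reaches relative accuracy $\varepsilon$ with a convex program of size polynomial in $1/\varepsilon$. A block bound of the type in [12] requires size exponential in $1/\varepsilon$. Unlike [1], we require the source to be Markov. In return, time invariance of the kernels is a conclusion rather than a hypothesis.

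*Method and Earlier Ideas.* The lower bound conditions on the next source letter. The same regrouping of entropies gives convexity in [8] and [5]. Relaxing a process to a shift-consistent finite-dimensional law is familiar from feedback capacity [13] and from [10]. The upper bound is a stationary form of the one in [6], and the pair of bounds resembles Birch's bounds on entropy rates [14]. The step that is new, to our knowledge, uses strong data processing to control the gap between the two bounds by the increments of the lower one.

Section II gives the formulation. Section III proves the existence of nearly optimal finite-memory reproductions, and Section IV derives the closed form. Section V treats the filter, and Section VI contains the examples.

## II. Abstract Formulation

Logarithms are natural, $\mathbb D$ is relative entropy, $h$ is the binary entropy function, and $X^n=X_0^n$. We use the chain rule for mutual information on Polish spaces, its convexity in the channel, and its continuity along increasing sequences of observations [15].

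**Assumption 1.**

**(A1)** $\mathcal X,\mathcal Y$ are Polish and $\rho:\mathcal X\times\mathcal Y\to[0,\infty]$ is Borel. The source $\{X_t:t\in\mathbb Z\}$ is a stationary Markov chain with kernel $T$ and marginal $\pi$.

**(A2)** $\kappa\in(0,1]$ satisfies $\mathbb D(\mu T\|\nu T)\le\kappa\,\mathbb D(\mu\|\nu)$ for all laws $\mu,\nu$ on $\mathcal X$.

**(A3)** Some channel $P_{Y_0|X_0}$ has $\mathbb E\rho(X_0,Y_0)\le D$ and $I(X_0;Y_0)<\infty$.

Condition (A2) always holds with $\kappa=1$. It also holds whenever $\kappa$ is at least the Dobrushin coefficient [16]

$$\tau\triangleq\sup_{x,x',F}|T(F|x)-T(F|x')|.$$

In particular, it holds if $T(\cdot|x)\ge(1-\kappa)\nu$ for a fixed law $\nu$. Thus $\kappa<1$ is available for every finite chain with positive transition probabilities.

**Definition 1 (Nonanticipative RDF).** A reproduction on $\{0,\dots,n\}$ is a channel $\otimes_{t=0}^nP_{Y_t|Y^{t-1},X^t}$. Equivalently, $X_{t+1}^n\leftrightarrow X^t\leftrightarrow Y^t$ is a Markov chain for each $t$. Its directed information equals $I(X^n;Y^n)$. Let $R^{na}_{0,n}(D)$ be the infimum of this quantity subject to $\sum_{t=0}^n\mathbb E\rho(X_t,Y_t)\le(n+1)D$, and put

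$$R^{na}(D)\triangleq\lim_{n\to\infty}\frac{R^{na}_{0,n}(D)}{n+1}=\inf_n\frac{R^{na}_{0,n}(D)}{n+1}. \tag{2}$$

Concatenating reproductions, independently given the source, shows subadditivity in the block length. Together with (A3), this gives the equality in (2) and the finiteness of all its terms.

**Definition 2 (Window Laws).** Given a law $p$ of $(X_0,Y_{-m}^0)$, adjoin $X_1$ with conditional law $T(\cdot|X_0)$ given $(X_0,Y_{-m}^0)$. Let $\mathcal C_m(D)$ be the set of $p$ for which $X_0\sim\pi$, $\mathbb E\rho(X_0,Y_0)\le D$, $I(X_0;Y_{-m}^0)<\infty$, and

$$(X_1,Y_{-m+1}^0)\ \text{ has the same law as }\ (X_0,Y_{-m}^{-1}). \tag{3}$$

For $0\le j\le m$ put

$$\alpha_j(p)\triangleq I(X_0;Y_{-j}^0|X_1),\qquad \beta_j(p)\triangleq I(X_0;Y_0|Y_{-j}^{-1}).$$

Finally, define

$$\underline R_m(D)\triangleq\inf_{p\in\mathcal C_m(D)}\alpha_m(p),\qquad \overline R_m(D)\triangleq\min_{0\le j\le m}\ \inf_{p\in\mathcal C_j(D)}\beta_j(p).$$

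If $p\in\mathcal C_m(D)$, its marginal on $(X_0,Y_{-j}^0)$ belongs to $\mathcal C_j(D)$. The set $\mathcal C_m(D)$ is convex. Since the law of $(X_0,X_1)$ is fixed, $\alpha_m$ is convex on this set. Hence $\underline R_m(D)$ is the value of a convex program.

**Lemma 1.** Suppose Assumption 1 holds.

**(1)** If $P_{X_1|X_0,Z,W}=T(\cdot|X_0)$ and $I(X_0;Z|W)<\infty$, then

$$I(X_0;Z|W)=I(X_1;Z|W)+I(X_0;Z|W,X_1),\qquad I(X_1;Z|W)\le\kappa I(X_0;Z|W).$$

**(2)** Every reproduction satisfies

$$I(X^n;Y^n)\ge\sum_{t=0}^{n-1}I(X_t;Y^t|X_{t+1}). \tag{4}$$

*Proof.* (1) For the identity, expand $I(X_0,X_1;Z|W)$ in two ways. For the inequality, apply (A2) to $P_{X_0|Z,W}$ and $P_{X_0|W}$ and take expectations.

(2) The chain rule in reversed time gives $I(X^n;Y^n)\ge\sum_{t<n}I(X_t;Y^t|X_{t+1}^n)$. Given $X_{t+1}$, the vector $X_{t+2}^n$ is independent of $(X_t,Y^t)$. It can therefore be removed from the conditioning. ∎

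## III. Existence of Finite-Memory Reproduction Distributions

We first pass from window laws to reproductions, and then back.

**Lemma 2.** Let $p\in\mathcal C_j(D)$. Draw an initial word $Y_{-j}^{-1}$ from $p(\cdot|X_0)$. For $t\ge0$, draw $Y_t$ from the time-invariant kernel $p(dy_0|x_0,y_{-j}^{-1})$ evaluated at $(X_t,Y_{t-j}^{t-1})$. This reproduction has expected distortion at most $D$ at every time, and

$$I(X^n;Y^n)\le I(X_0;Y_{-j}^{-1})+(n+1)\beta_j(p). \tag{5}$$

*Proof.* The construction is nonanticipative. By (3) and induction, $(X_t,Y_{t-j}^t)$ has law $p$ for all $t\ge0$. Moreover,

$$I(X^n;Y_t|Y_{-j}^{t-1})\le I(X^n,Y_{-j}^{t-j-1};Y_t|Y_{t-j}^{t-1})=I(X_t;Y_t|Y_{t-j}^{t-1})=\beta_j(p).$$

Now apply the chain rule to $I(X^n;Y_{-j}^n)$, using $I(X^n;Y_{-j}^{-1})=I(X_0;Y_{-j}^{-1})$. ∎

Call $\{(X_t,Y_t):t\in\mathbb Z\}$ an *$\ell$-periodic pair* at level $D$ if the following hold:

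- its law is invariant under the shift by $\ell$;
- $X_{t+1}^\infty\leftrightarrow X_{-\infty}^t\leftrightarrow Y_{-\infty}^t$ is a Markov chain for every $t$;
- its expected distortion, averaged over a period, is at most $D$.

Its rate is $\bar I\triangleq\liminf_n I(X^n;Y^n)/(n+1)$.

Repeating a reproduction of length $\ell$ on consecutive blocks, independently given the source, produces such a pair. In that case

$$\bar I\le I(X^{\ell-1};Y^{\ell-1})/\ell. \tag{6}$$

**Lemma 3.** For every $m$ and every $\ell$-periodic pair at level $D$ with $\bar I<\infty$,

$$\underline R_m(D)\le\frac1\ell\sum_{t=0}^{\ell-1}I(X_t;Y_{t-m}^t|X_{t+1})\le\bar I.$$

*Proof.* Since the source is Markov, the restriction of the pair to $\{0,\dots,n\}$ is a reproduction. In (4), discard the terms with $t<m$ and replace $Y^t$ by $Y_{t-m}^t$. The remaining terms are periodic in $t$, which gives the right inequality.

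For the left inequality, let $p_t$ be the law of $(X_t,Y_{t-m}^t)$, and put $p=\ell^{-1}\sum_{t=0}^{\ell-1}p_t$. The law of $(X_{t+1},Y_{t-m+1}^t)$ is obtained from $p_t$ through $T$, and it is also a marginal of $p_{t+1}$. Since $p_\ell=p_0$, the average $p$ satisfies (3).

The sequence $I(X^n;Y^n)$ is nondecreasing, so $\bar I<\infty$ makes all its terms finite. Hence every $p_t$ has finite mutual information, and by convexity so does $p$. Thus $p\in\mathcal C_m(D)$, and convexity of $\alpha_m$ completes the proof. ∎

Put

$$\theta_m\triangleq\Big(\sum_{i=0}^m\kappa^{-i}\Big)^{-1},\qquad B(r)\triangleq\min\Big\{I(X_0;X_1),\ \frac{\kappa r}{1-\kappa}\Big\},$$

where the last fraction is read as $+\infty$ when $\kappa=1$. Note that $\theta_m\le\min\{\kappa^m,1/(m+1)\}$.

**Theorem 1 (Finite-Memory Reproduction).** Suppose Assumption 1 holds.

**(1)** For every $m\ge0$,

$$\underline R_m(D)\le R^{na}(D)\le\overline R_m(D)\le\underline R_m(D)+\theta_mB\big(\underline R_m(D)\big).$$

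In particular, $\overline R_m(D)-\underline R_m(D)\le I(X_0;X_1)/(m+1)$. If $\kappa<1$, then

$$\overline R_m(D)\le\frac{\underline R_m(D)}{1-\kappa^{m+1}}. \tag{7}$$

**(2)** For every $n\ge0$,

$$0\le R^{na}_{0,n}(D)-(n+1)R^{na}(D)\le B\big(R^{na}(D)\big).$$

*Proof.* (1) Lemma 3 and (6) give $\underline R_m\le R^{na}$. Lemma 2 gives $R^{na}\le\overline R_m$.

For the last inequality, fix $p\in\mathcal C_m(D)$. Put $\alpha_{-1}=0$ and

$$c_j\triangleq I(X_1;Y_{-j}|Y_{-j+1}^0),\qquad 0\le j\le m.$$

The numbers $\alpha_j,\beta_j,c_j$ are finite. By Lemma 1 and the chain rule,

$$\alpha_j+c_j+I(X_1;Y_{-j+1}^0)=I(X_0;Y_{-j}^0)=\beta_j+I(X_0;Y_{-j}^{-1}).$$

By (3), the last terms on the two sides are equal. Therefore

$$\beta_j=\alpha_j+c_j. \tag{8}$$

Lemma 1 with $Z=Y_{-j}$ and $W=Y_{-j+1}^0$ gives

$$\alpha_j-\alpha_{j-1}=I(X_0;Y_{-j}|Y_{-j+1}^0)-c_j\ge(\kappa^{-1}-1)c_j. \tag{9}$$

Data processing, together with Lemma 1 for $Z=Y_{-m}^0$ and constant $W$, gives

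$$\sum_{j=0}^mc_j=I(X_1;Y_{-m}^0)\le B(\alpha_m). \tag{10}$$

Let $\beta=\min_{j\le m}\beta_j$ and $e_j=\beta-\alpha_j$. By (8), $c_j\ge e_j$. By (9), for $1\le j\le m$,

$$e_{j-1}=e_j+\alpha_j-\alpha_{j-1}\ge e_j+(\kappa^{-1}-1)c_j\ge\kappa^{-1}e_j.$$

Consequently $c_{m-i}\ge\kappa^{-i}e_m$ for $0\le i\le m$. Summing over $i$ yields

$$\min_{j\le m}\beta_j(p)-\alpha_m(p)\le\theta_m\sum_{j=0}^mc_j. \tag{11}$$

Combine (10) and (11), and let $\alpha_m(p)$ tend to $\underline R_m(D)$. This proves the last inequality. The bound (7) follows because $1+\theta_m\kappa/(1-\kappa)=1/(1-\kappa^{m+1})$.

(2) The left inequality is (2). For the right one, assume $B(R^{na})<\infty$. Apply (5) at an index $j$ attaining the minimum in (11). By (3) and (10), $I(X_0;Y_{-j}^{-1})\le B(\alpha_m)$. Taking the infimum over $p$ and using $\underline R_m\le R^{na}$ gives

$$R^{na}_{0,n}\le(n+1)R^{na}+\big(1+(n+1)\theta_m\big)B(R^{na}).$$

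Let $m\to\infty$. ∎

**Remark 1.** For finite alphabets the proof is an algorithm. Solve the convex program, choose the smallest of $\beta_0,\dots,\beta_m$ at its solution, and use the kernel of Lemma 2. If $\kappa<1$, relative accuracy $\varepsilon\in(0,1)$ in the value requires at most

$$|\mathcal X||\mathcal Y|\,\varepsilon^{-\log|\mathcal Y|/\log(1/\kappa)}$$

variables. Stable Gauss–Markov sources with nonsingular noise have $I(X_0;X_1)<\infty$, so the $1/(m+1)$ bound applies to them. The $I(X_0;X_1)$ bound in part (2) is the nonanticipative counterpart of [12].

In [1] the reproduction does not influence the source. The argument above also works without this restriction.

**Theorem 2 (Sources with Feedback).** Let $\mathcal X,\mathcal Y$ be finite and let $\rho$ be finite-valued. Suppose $X_{t+1}$ has conditional law $T_{Y_t}(\cdot|X_t)$ given $(X^t,Y^t)$, and every $T_y$ satisfies (A2).

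Let $R^{fb}_{0,n}(D)$ be the infimum of $\sum_{t=0}^nI(X^t;Y_t|Y^{t-1})$ over the law of $X_0$ and the kernels $P_{Y_t|Y^{t-1},X^t}$, at average distortion at most $D$. In Definition 2, draw $X_1$ from $T_{Y_0}(\cdot|X_0)$, drop the condition $X_0\sim\pi$, and put

$$\alpha_j=H(X_1|Y_{-j}^0)-H(X_0|Y_{-j}^0).$$

Then $\alpha_m$ is convex. If $\mathcal C_0(D)\neq\emptyset$, every limit point of $R^{fb}_{0,n}(D)/(n+1)$ lies in $[\underline R_m(D),\overline R_m(D)]$, and

$$\overline R_m(D)-\underline R_m(D)\le\theta_m\log|\mathcal X|.$$

*Proof.* The function $\varphi_y(\mu)=H(\mu T_y)-H(\mu)$ is convex, since its Jensen gaps have the form $I(Z;X_0)-I(Z;X_1)\ge0$. Hence $\alpha_m=\mathbb E\varphi_{Y_0}(P_{X_0|Y_{-m}^0})$ is a sum of perspectives of convex functions. It is therefore convex, and it is continuous.

For any admissible kernels, let $p_t$ be the law of $(X_t,Y_{t-m}^t)$. Regrouping entropies and applying Jensen's inequality give

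$$\sum_{t=0}^nI(X^t;Y_t|Y^{t-1})\ge\sum_{t=0}^n\big[H(X_{t+1}|Y^t)-H(X_t|Y^t)\big]-\log|\mathcal X|\ge\sum_{t=m}^n\alpha_m(p_t)-O(1).$$

The average of $p_m,\dots,p_n$ satisfies the constraints of $\mathcal C_m(D)$ up to $O(1/n)$. Convexity, continuity and compactness give the lower bound.

For the upper bound, run the kernel of Lemma 2 with $(X_0,Y_{-j}^{-1})$ distributed as under $p$. Then $I(X^t;Y_t|Y^{t-1})$ is at most $\beta_j(p)$ for $t\ge j$, and at most $\log|\mathcal Y|$ for $t<j$.

Finally, (8) still follows from (3). Inequality (9) holds for $j\ge1$, because the conditioning then contains $Y_0$. Nothing else was used to derive (11), and $\sum_jc_j\le\log|\mathcal X|$. ∎

If $T_y(\cdot|x)$ does not depend on $x$, every $\kappa>0$ is admissible and $c_1=0$. Taking $m=1$ then recovers the exact single-letter formula of [10], where it is also shown that the initial law is immaterial for such systems.

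## IV. Closed Form of the Reproduction Distribution

We now give the finite-memory counterpart of (1). From here on there is no feedback.

**Assumption 2.** Conditions (A1) and (A2) hold with $\kappa<1$, the space $\mathcal Y$ is compact, $\rho$ is bounded, and $\rho(x,\cdot)$ is continuous for each $x$.

For $s\le0$ let $L(s)\triangleq\inf_D\{R^{na}(D)-sD\}$, the infimum being over levels satisfying (A3). For a word $u$ of length $j$, let $u\circ y$ consist of the last $j$ letters of $(u,y)$.

**Theorem 3 (Closed Form).** Suppose Assumption 2 holds. Fix $s\le0$, $m\ge0$ and $\varepsilon>0$. There are a finite set $\mathcal Y_0\subset\mathcal Y$, an integer $0\le j\le m$, and a strictly positive kernel $q(y|u)$ from $\mathcal Y_0^j$ to $\mathcal Y_0$ with the following properties.

**(1)** There are a constant $\gamma$ and a bounded Borel function $v$ such that

$$\gamma+v(x,u)=-\log\sum_{y\in\mathcal Y_0}q(y|u)e^{s\rho(x,y)-g(x,u\circ y)},\qquad g(x,u)=\int v(x',u)T(dx'|x). \tag{12}$$

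**(2)** Under the time-invariant kernel

$$K(y|x,u)=\frac{e^{s\rho(x,y)-g(x,u\circ y)}q(y|u)}{\sum_{y'}e^{s\rho(x,y')-g(x,u\circ y')}q(y'|u)}, \tag{13}$$

the chain $(X_t,Y_{t-j}^{t-1})$ is uniformly ergodic. If $p^*$ is the stationary law of $(X_0,Y_{-j}^0)$ and $D_s$ is its distortion, then $p^*\in\mathcal C_j(D_s)$ and

$$R^{na}(D_s)\le\beta_j(p^*)\le sD_s+\gamma\le R^{na}(D_s)+\frac{\kappa^{m+1}}{1-\kappa^{m+1}}L(s)+\varepsilon.$$

*Proof. Step 1: choice of $q$.* Let $\phi$ be a Borel nearest-point map from $\mathcal Y$ to a finite net $\mathcal Y_0$. By uniform continuity in $y$ and dominated convergence,

$$\mathbb E\sup_y|\rho(X_0,\phi(y))-\rho(X_0,y)|\longrightarrow0$$

as the mesh of the net tends to zero. Applying $\phi$ to each letter preserves nonanticipation and does not increase information.

Choose $D$ nearly attaining $L(s)$, choose a sufficiently fine net, and apply Theorem 1 on $\mathcal Y_0$. Since $-sD\ge0$, this gives $j\le m$ and a window law $p$ with

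$$\beta_j(p)-s\mathbb E_p\rho\le\frac{L(s)}{1-\kappa^{m+1}}+\frac\varepsilon2.$$

Write $U=Y_{-j}^{-1}$. Put $q(y|u)=(1-\delta)p(y|u)+\delta/|\mathcal Y_0|$, where $1-\delta=e^{-\varepsilon/2}$. For any window law $p'$ on these alphabets define

$$\Phi(p')\triangleq\mathbb E_{p'}\Big[\log\frac{p'(Y_0|X_0,U)}{q(Y_0|U)}-s\rho(X_0,Y_0)\Big].$$

Then

$$\Phi(p')\ge\beta_j(p')-s\mathbb E_{p'}\rho,\qquad \Phi(p)\le\frac{L(s)}{1-\kappa^{m+1}}+\varepsilon. \tag{14}$$

*Step 2: bounded iterates.* We solve (12) by relative value iteration, a standard method [17].

First, $\tau<1$. Indeed, apply $T$ to an input uniform on two points. By (A2), the resulting information is at most $\kappa\log2$. Fano's inequality, followed by a supremum over the two points, gives $\log2-h((1-\tau)/2)\le\kappa\log2$.

Write $\mathcal Bv$ for the right side of the first equation in (12), and let $v_n=\mathcal B^n0$. Choose $M$ with $q\ge e^{-M}$. If $u,u'$ differ only in their $k$ oldest letters, then

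$$|v_n(x,u)-v_n(x,u')|\le kM.$$

This follows by induction on $n$. For $k\ge1$, the words $u\circ y$ and $u'\circ y$ differ only in their $k-1$ oldest letters, and $q(y|u)/q(y|u')\in[e^{-M},e^M]$.

Fix a word $u_0$ and put $C=jM+|s|\sup\rho$. It follows that

$$\Big|v_{n+1}(x,u)-\int v_n(x',u_0)T(dx'|x)\Big|\le C.$$

With $\operatorname{osc}=\sup-\inf$, we obtain $\operatorname{osc}v_{n+1}\le\tau\operatorname{osc}v_n+2C$. Hence $\operatorname{osc}v_n\le2C/(1-\tau)$ for all $n$.

*Step 3: convergence.* Differentiating $\mathcal B$ along the segment from $v_{n-1}$ to $v_n$ gives $v_{n+1}-v_n=\Pi_n(v_n-v_{n-1})$, where

$$\Pi_nw(x,u)=\sum_yK_n(y|x,u)\int w(x',u\circ y)T(dx'|x).$$

Here $K_n$ is the average of the kernels (13) along the segment. By Step 2, $K_n\ge\eta$ for some $\eta>0$ independent of $n$.

Consider any $j+1$ successive transitions of this form, started from two different points. The first transition can couple the source coordinates with probability at least $1-\tau$, and they can then be kept equal. During the next $j$ transitions, both copies can be made to emit the same fixed word with probability at least $\eta^j$. The two states then agree. So the product of the transitions contracts oscillation by the factor $1-(1-\tau)\eta^j$.

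Thus $\operatorname{osc}(v_{n+1}-v_n)$ decays geometrically. For a fixed $x_0$, the functions $v_n-v_n(x_0,u_0)$ converge uniformly to some $v$. The operator $\mathcal B$ is nonexpansive in the supremum norm and commutes with adding constants. Hence $\mathcal Bv-v$ is a constant $\gamma$, which proves (12).

The same coupling applies to $K$ and proves uniform ergodicity. The source marginal of the invariant law is $\pi$, because $\tau<1$. Invariance is exactly (3), so $p^*\in\mathcal C_j(D_s)$.

*Step 4: comparison.* By (3), every window law $p'$ satisfies $\mathbb E_{p'}g(X_0,U\circ Y_0)=\mathbb E_{p'}v(X_0,U)$. Substituting (12) and (13) into $\Phi$ gives

$$\Phi(p')=\gamma+\mathbb E_{p'}\mathbb D\big(p'(\cdot|X_0,U)\,\|\,K(\cdot|X_0,U)\big).$$

Hence $\gamma=\Phi(p^*)\le\Phi(p)$. The stated inequalities now follow from Lemma 2, (14), and $L(s)\le R^{na}(D_s)-sD_s$. ∎

**Remark 2.** The function $g$ is a stationary version of the backward term in [3], [6]. What Theorem 3 adds is a global error bound for a kernel of fixed memory. For an independent source, $g$ does not depend on $x$ and can be absorbed into $q$, leaving the exponential factor of (1).

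## V. Stability of the Filter

A reproduction determines the filter $P_{X_t|Y^t}$. The next theorem shows that optimality forces this filter to depend only weakly on the remote past. No regularity of the reproduction kernels is assumed.

**Theorem 4 (Forgetting).** Suppose Assumption 1 holds with $\kappa<1$.

**(1)** Every stationary (that is, $1$-periodic) pair at level $D$ with $\bar I\le R^{na}(D)+\delta$ satisfies, for all $m$,

$$\mathbb E\,\mathbb D\big(P_{X_0|Y_{-\infty}^0}\,\|\,P_{X_0|Y_{-m}^0}\big)\le\frac{\kappa^{m+1}R^{na}(D)+\delta}{1-\kappa}.$$

**(2)** Every reproduction attaining $R^{na}_{0,n}(D)$ satisfies, for all $m\le n$,

$$\frac1{n+1}\sum_{t=m}^n\mathbb E\,\mathbb D\big(P_{X_t|Y^t}\,\|\,P_{X_t|Y_{t-m}^t}\big)\le\frac{R^{na}(D)}{1-\kappa}\Big(\kappa^{m+1}+\frac{\kappa}{(1-\kappa)(n+1)}\Big).$$

*Proof.* Consider an $\ell$-periodic pair at level $D$ with finite rate, and let $k>m$. By Lemma 1,

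$$(1-\kappa)I(X_t;Y_{t-k}^{t-m-1}|Y_{t-m}^t)\le I(X_t;Y_{t-k}^t|X_{t+1})-I(X_t;Y_{t-m}^t|X_{t+1}).$$

By Lemma 3, the average of the right side over a period is at most $\bar I-\underline R_m$. By Theorem 1, $\underline R_m\ge(1-\kappa^{m+1})R^{na}$. Letting $k\to\infty$ gives

$$\frac1\ell\sum_{t=0}^{\ell-1}I(X_t;Y_{-\infty}^{t-m-1}|Y_{t-m}^t)\le\frac{\bar I-R^{na}+\kappa^{m+1}R^{na}}{1-\kappa}. \tag{15}$$

For $\ell=1$ this is part (1).

For part (2), repeat the reproduction with period $\ell=n+1$. By (6) and Theorem 1,

$$\bar I-R^{na}\le\frac{\kappa R^{na}}{(1-\kappa)(n+1)}.$$

The $t$-th term in part (2) equals $I(X_t;Y_0^{t-m-1}|Y_{t-m}^t)$, which is at most the corresponding term in (15). ∎

**Remark 3.** Contraction alone does not imply forgetting. Let $\{X_t\}$ and $\{V_t\}$ be independent sequences of independent fair bits, so that every $\kappa>0$ is admissible. For $Y_t=(X_t\oplus V_{t-m-1},V_t)$, the left side in part (1) equals $\log2$.

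## VI. Examples

The first example concerns the constant in (7).

**Theorem 5 (Sharpness of the Factor).** Fix $\kappa\in(0,1)$ and $m\ge0$. Among finite-alphabet problems satisfying Assumption 1 with $R^{na}>0$, each of the ratios $R^{na}/\underline R_m$ and $\overline R_m/R^{na}$ has supremum $1/(1-\kappa^{m+1})$.

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, fix $\ell\ge m+1$ and let $X_t=(S_t,A_t)\in\{1,\dots,N\}\times\{0,\dots,\ell-1\}$.

With probability $1-\kappa$, a step is a refresh: $S_t$ is drawn uniformly and independently, and $A_t=0$. Otherwise $S_t=S_{t-1}$ and $A_t=A_{t-1}+1$ modulo $\ell$. Then (A2) holds, and

$$P(A_0=i)=\frac{(1-\kappa)\kappa^i}{1-\kappa^\ell}.$$

Take $D=0$, with a zero–one distortion requiring $Y_t=S_t$ when $A_t=0$, and a blank letter otherwise. By (3) and induction on $j$, the set $\mathcal C_j(0)$ contains only the law of this reproduction.

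Let $N\to\infty$. Conditioning on the phases and refresh indicators at times $-m,\dots,1$ changes each $\alpha_j$ and $\beta_j$ by $O(1)$. Given these variables:

- The information defining $\alpha_m$ is $\log N$ if $A_0\le m$ and time $1$ is a refresh. Otherwise it is zero.
- For $j\le m$, the information defining $\beta_j$ is $\log N$ if $A_0=0$, because then either $S_0$ is new or the preceding $\ell-1$ outputs are blank. Otherwise it is zero.

Likewise, conditioning on all phases and refreshes shows that the output has entropy rate $(1-\kappa)\log N+O(1)$. Hence, up to $O(1)$,

$$R^{na}=(1-\kappa)\log N,\qquad \underline R_m=\frac{(1-\kappa)(1-\kappa^{m+1})}{1-\kappa^\ell}\log N,\qquad \overline R_m=\frac{1-\kappa}{1-\kappa^\ell}\log N.$$

After letting $N\to\infty$, take $\ell\to\infty$ for the first ratio and $\ell=m+1$ for the second. ∎

The quantity $\beta_j$ only bounds the directed information rate of a finite-memory kernel from above. The second example bounds that rate itself from below.

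Let $a,b>0$ with $a+b<1$. Let $J_t$ be independent and take the values $\mathsf r$ (refresh), $\mathsf q$ (query) and $\mathsf i$ (idle) with probabilities $a$, $b$ and $1-a-b$. Let $S_t$ be a new fair bit if $J_t=\mathsf r$, and let $S_t=S_{t-1}$ otherwise. The stationary source $X_t=(J_t,S_t)$ has six states and satisfies (A2) with $\kappa=1-a$.

At idle times the output must be a blank, at zero cost. At other times it must be $(J_t,Z_t)$ with $Z_t\in\{0,1\}$, at cost $\mathbf 1\{Z_t\ne S_t\}$. All other outputs cost $+\infty$, a value permitted in [1]. Fix $d\in(0,1/2)$ and put $D=(a+b)d$.

**Theorem 6 (Necessity of Memory).** For this source,

$$R^{na}(D)=H(J_0)+a(\log2-h(d)).$$

There is $c(d)>0$, depending only on $d$, with the following property. For each $n$, take a reproduction with average distortion at most $D$ whose kernel at each time $t\ge m$ depends only on $(X_{t-m}^t,Y_{t-m}^{t-1})$. The kernels may vary with $t$ and $n$. Then

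$$\liminf_{n\to\infty}\frac{I(X^n;Y^n)}{n+1}\ge R^{na}(D)+c(d)\frac{a^2b}{(a+b)^2}(1-a-b)^m. \tag{16}$$

*Proof. Achievability.* At time $0$ and at each refresh, pass $S_t$ through a binary symmetric channel with crossover probability $d$. Report the most recent result at every non-idle time. The expected distortion is $D$ at each time, and

$$I(X^n;Y^n)\le(n+1)H(J_0)+(1+na)(\log2-h(d)).$$

*Converse with a remainder.* Take any reproduction with average distortion at most $D$. Then $Y_t$ determines $J_t$. Put $h_t=H(S_t|Y^t)$. Since $H(X_t|X_{t+1})=H(J_0)+a\log2$ and $H(X_t|Y^t,X_{t+1})=ah_t$, inequality (4) reads

$$I(X^n;Y^n)\ge n\big(H(J_0)+a\log2\big)-a\sum_{t=0}^{n-1}h_t. \tag{17}$$

Let $W(\cdot|z)$ give mass $1-d$ to $z$ and mass $d$ to $1-z$. Put $\xi_t=\mathbb D(P_{S_t|Y^t}\|W(\cdot|Z_t))$ at non-idle times, and $\xi_t=0$ at idle times. With $\lambda=\log\frac{1-d}{d}$ and $D_t=\mathbb E\rho(X_t,Y_t)$,

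$$\mathbb E\big[-\log W(S_t|Z_t);\,J_t\ne\mathsf i\big]=(a+b)h(d)+\lambda(D_t-D).$$

An idle step leaves the posterior of the bit unchanged. Hence, for $t\ge1$,

$$h_t=(1-a-b)h_{t-1}+(a+b)h(d)+\lambda(D_t-D)-\mathbb E\xi_t.$$

Sum over $1\le t\le n$, use the distortion constraint, and substitute into (17). This gives

$$I(X^n;Y^n)\ge n\big[H(J_0)+a(\log2-h(d))\big]+\frac a{a+b}\sum_{t=1}^n\mathbb E\xi_t-O(1), \tag{18}$$

uniformly over reproductions. Since $\xi_t\ge0$, the formula for $R^{na}(D)$ follows.

*The constant.* Let $S$ be a fair bit, and let $Z,Z'$ be binary and conditionally independent given $S$. Define $c(d)$ as the minimum, over the two channels, of

$$\mathbb E\,\mathbb D\big(P_{S|Z}\|W(\cdot|Z)\big)+\mathbb E\,\mathbb D\big(P_{S|Z,Z'}\|W(\cdot|Z')\big).$$

This is a continuous function on a compact set. If it vanished, both channels would be binary symmetric with crossover probability $d$. Then $P(S=1|Z=0,Z'=1)=1/2\ne1-d$, and the second term would be positive. Thus $c(d)>0$.

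*The loss from finite memory.* For $k\ge1$ and $k+m+1\le t\le n$, let

$$\Omega_{k,t}=\{J_k=\mathsf r,\ J_{k+1}=\dots=J_{t-1}=\mathsf i,\ J_t=\mathsf q\}.$$

Given this event, $S=S_k=S_t$ is fair and the window $(X_{t-m}^t,Y_{t-m}^{t-1})$ is a function of $S$. Thus $Z_k$ and $Z_t$ are conditionally independent given $S$.

Conditioning on $\Omega_{k,t}$ changes neither $P_{S_k|Y^k}$ nor $P_{S_t|Y^t}$. Indeed, the event is determined by $Y^t$, and $J_{k+1}^t$ is independent of $(S_k,Y^k)$. Convexity of relative entropy therefore gives $\mathbb E[\xi_k+\xi_t\,|\,\Omega_{k,t}]\ge c(d)$.

On each sample path, a time is an endpoint of at most one pair $(k,t)$ for which $\Omega_{k,t}$ occurs. Consequently

$$\sum_{t=1}^n\mathbb E\xi_t\ge c(d)\sum_{k,t}P(\Omega_{k,t})=c(d)\,n\,\frac{ab(1-a-b)^m}{a+b}-O(1).$$

Substitution into (18) proves (16). ∎

**Remark 4.** Theorem 6 has three consequences.

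- Given $0<\kappa'<\kappa<1$, take $a=1-\kappa$ and $b=\kappa-\kappa'$. One fixed source then loses at least a positive constant times $(\kappa')^m$ for every $m$. The base $\kappa$ in Theorem 1 cannot be lowered.
- Given $m$, take $a=b=1/(2m+4)$. Then $I(X_0;X_1)\le\log6$, while the loss is at least $c(d)/(8e(m+2))$. Without a uniform contraction bound, $1/m$ is the best worst-case order.
- No finite memory is exactly optimal for these sources. The optimal reproduction above meets the constraint at every time, so the same conclusion holds under per-stage constraints. In particular, the memory-one reduction stated in [7, Lemma 1] does not hold for all distortions with values in $[0,\infty]$.
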